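# The Round Complexity of Collective Query Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

An index scores corpus items one at a time, but multi-hop question answering and related tasks need $K$ items that cover a query together. Current systems bridge this gap either by retrieving one long list or by probing the index $K$ times in sequence. We determine what such strategies can achieve when every probe may use an arbitrary scoring function. Let the corpus have $N$ items, let $P$ items be retrieved per round, and put $\ell=\ln N/\ln P$. For $P\gtrsim K^2$ and $\ell\gtrsim K\ln K$, any fixed approximation ratio below $1-1/e$ takes
$$\Theta\big(\min\{K,\ (K\ell)^{1/3}\}\big)$$
rounds. The upper bound comes from randomly perturbing the query. When $\ell\gg K^2$, greedy retrieval is optimal after every round, up to a factor $1+o(1)$. With one round and $P=N^\theta$, the best ratio is $K^{-1/(1+\theta)\pm o(1)}$. All lower bounds are unconditional.

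## 1 Introduction

A first-stage retriever gives each item a score and returns the highest scorers. This works poorly when the answer is spread over several items. If a query asks for the dosage, price and side effects of a drug, the top of the list may be filled with passages on dosage, and no reranker can recover the missing two.

Nair et al. (2026) formalize this task as submodular coverage of the query's token vectors. They argue that inflating the candidate list is an unreliable remedy. Their system, DISCo, instead probes an index $K$ times, editing the query after each probe to discount what is already covered.

**Importance of sequential rounds** Probes within a round can run in parallel, whereas successive rounds add up in latency. Are $K$ rounds inherent, or would a better scoring model, many query rewrites, or a deeper list make them unnecessary?

**Our contributions** We answer this in a model that allows any scorer, any query rewriting and any reranker.

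— *Fewer rounds by perturbing the query:* We obtain ratio $1-1/e-\varepsilon$ in $O_\varepsilon((K\ell)^{1/3})$ rounds. Earlier methods give $O_\varepsilon(\min\{K,\ell\})$.

— *Matching lower bounds:* The minimum of this bound and $K$ is optimal for $\ell\gtrsim K\ln K$. For $\ell\gg K^2$, no retriever improves on the ratio $1-(1-1/K)^r$ of $r\le K$ greedy probes by more than a factor $1+o(1)$.

— *The value of an inflated list:* We find the optimal exponent for one-shot retrieval. Even $N^{0.99}$ candidates and a perfect reranker guarantee only about $K^{-1/2}$ of the optimum.

## 2 Preliminaries

**Notation** A query $Q$ is a set of $M$ unit vectors, called atoms. A corpus is a multiset of at most $N$ items $X_c$, each a finite set of unit vectors. The budget is $K\ge2$. Write $[y]_+=\max\{y,0\}$ and
$$a_c(q)=\Big[\max_{x\in X_c}q^\top x\Big]_+,\qquad F(S,q)=\max_{c\in S}a_c(q),\qquad F(S)=\sum_{q\in Q}F(S,q),$$
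with $F(\emptyset,q)=0$. This is the objective of Nair et al., with negative similarities clipped. Let $F(c\mid S)=F(S\cup\{c\})-F(S)$ and $\mathrm{OPT}=\max_{|S|\le K}F(S)$. The *region* of $c$ is $R_c=\{(q,u):0<u\le a_c(q)\}$. Then $F(S)=|\bigcup_{c\in S}R_c|$, where $|\cdot|$ is total length.

**Probes and retrievers** A *probe* consists of an arbitrary scoring function on items and a depth $d$. It returns the $d$ highest-scoring corpus items, with ties broken by a fixed order.

An *$(r,P)$-retriever* makes at most $r$ rounds of probes, of total depth at most $P$ per round. Its probes may depend on $Q,K,N$, on random coins, and on the items returned in earlier rounds. It outputs a set $S$ of at most $K$ returned items. Its computation is unrestricted.

The model includes dense, late-interaction and cross-encoder scorers, query decomposition, and iterative search driven by a language model. Retrieve-then-rerank has $r=1$. DISCo with an exact index has $r=K$.

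**Approximation ratio** Let $\rho(r,P)$ be the supremum, over $(r,P)$-retrievers, of the worst-case value of $\mathbb E F(S)/\mathrm{OPT}$. For $k\le K$, greedy selection gives $\rho(k,P)\ge g_k:=1-(1-1/K)^k$ (Nemhauser et al., 1978). We write $\ell=\ln N/\ln P$, where $2\le P\le N$.

**Overview of our approach** Our algorithm measures progress by the Gaussian width of the items that are still useful, rather than by their number. Our lower bounds hide an optimal solution beneath layers of decoys, of which a round can remove only one.

## 3 Proposed Approach

### 3.1 Round complexity of coverage maximization

**Theorem 1.** *For every $\alpha\in(0,1-1/e)$ there is $C_\alpha$ with the following property. If $P\ge C_\alpha K^2$ and $\ell\ge C_\alpha K\ln K$, then the least $r$ with $\rho(r,P)\ge\alpha$ is*
$$\Theta_\alpha\big(\min\{K,(K\ell)^{1/3}\}\big).$$

**Proof** The upper bound follows from greedy selection and Theorem 2 below. For the lower bound, apply Theorem 4 with $\delta=\alpha/2$ and $r=\lfloor\gamma\min\{K,(K\ell)^{1/3}\}\rfloor$, for a small constant $\gamma=\gamma(\alpha)$. If this $r$ is zero there is nothing to prove. ∎

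Theorem 2 needs no assumption on $\ell$. Hence, for $P\ge C_\alpha K^2$, a linear number of rounds is necessary exactly when $P\le N^{O(1/K^2)}$.

### 3.2 Brief discussion of related work

**Few-round submodular maximization** The closest algorithms use the sample-and-prune method of Kumar et al. (2015), refined by Assadi and Khanna (2018) and Liu and Vondrák (2019). Implemented with random scores and an estimate of OPT, it takes $O_\varepsilon(\ell)$ rounds. This does not improve on greedy in the range of Theorem 1.

In the stronger coordinator model, Assadi and Khanna show that $\Omega(\log K/\log\log K)$ rounds are needed for a constant ratio. Indyk et al. (2014) prove a one-round barrier of $\tilde O(K^{-1/2})$ for composable core-sets. The adaptivity model of Balkanski and Singer (2018) differs from ours because a round may evaluate every item. Access through orderings goes back to priority algorithms (Borodin et al., 2003).

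**Limits of retrievers** Weller et al. (2025) study limits caused by embedding dimension. Zhang et al. (2026) prove a coverage failure for scorers that are monotone in similarity to one query vector. Our bounds place no restriction on the scorer. Zharkov et al. (2026) study trade-offs between calls and retrieved items for attention over a black-box index.

### 3.3 Greedy retrieval with perturbed queries

We combine decreasing thresholds (Badanidiyuru and Vondrák, 2014) and the scan used in sample-and-prune with random perturbation of the objective, a device familiar from online learning (Kalai and Vempala, 2005). Given a threshold $\tau$, call $c$ *live* if $F(c\mid S)\ge(1-\varepsilon)\tau$. A perturbed probe has depth one and draws an independent standard Brownian motion $B_q$ for each atom. It scores a live item by
$$\sum_{q\in Q}\Big(B_q\big(\max\{a_c(q),\theta_q\}\big)-B_q(\theta_q)\Big),\tag{1}$$
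and every other item by $-\infty$. Here $\theta_q$ records earlier coverage of $q$. Taking $B_q(u)=u$ in (1) recovers the hinge score of DISCo.

---
**Algorithm 1** Greedy retrieval with perturbed queries

1. Set $S\leftarrow\emptyset$. Find $\tau\leftarrow\max_cF(\{c\})$ with one probe.
2. *(New phase.)* If $K\tau\le\varepsilon F(S)$, return $S$. Otherwise set $\theta_q\leftarrow F(S,q)$ for all $q$.
3. *(New round.)* Issue $P$ independent perturbed probes.
4. If they return no live item, set $\tau\leftarrow(1-\varepsilon)\tau$ and go to step 2.
5. Scan the answers in order, adding $c$ to $S$ whenever $|S|<K$ and $F(c\mid S)\ge(1-3\varepsilon)\tau$.
6. If $|S|=K$, return $S$. Otherwise go to step 3.
---

**Theorem 2.** *Let $0<\varepsilon\le1/8$ and $(K/\varepsilon)^2\le P\le N$. Algorithm 1 returns $S$ with $F(S)\ge(1-1/e-3\varepsilon)\mathrm{OPT}$. With probability at least $1-\varepsilon$ it uses $O(\varepsilon^{-2}(K\ell)^{1/3})$ rounds. Stopping it at this bound gives expected ratio at least $1-1/e-4\varepsilon$.*

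**Proof sketch** Suppose a round accepts only $k$ items. Then almost every probe is won by an item that overlaps the small region just covered, even if the noise on that region is lowered. This forces the Gaussian width of the live items to drop by $\Omega(\varepsilon\sqrt{\ln P/k})$. The width starts at no more than $\sqrt{2\ln N}$. Complete proofs of all results are in Appendix B.

### 3.4 Lower bounds for arbitrary scorers

**Theorem 3** (Optimality of greedy). *There is an absolute constant $C_0$ such that the following holds for $0<\varepsilon\le1/4$, $r\ge1$ and $k=\min\{r,K\}$. If*
$$\ln N\ge\frac{C_0\,r^2}{\varepsilon}\,\ln^2\!\Big(\frac{2K}{\varepsilon k}\Big)\ln\!\Big(\frac{rKP}{\varepsilon}\Big),$$
*then $g_k\le\rho(r,P)\le(1+5\varepsilon)g_k$.*

For $P\ge K/\varepsilon$, the condition holds for all $r\le K$ once $\ell\ge C_\varepsilon K^2$.

**Proof sketch** Each layer consists of noisy copies of a random center, and layer $j$ has about $P^{\Theta(j^2)}$ of them. A reverse Hölder inequality shows that, under any fixed ranking, layer $j$ very likely outranks all smaller layers.

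**Theorem 4.** *For every $\delta\in(0,1)$ there is $C_\delta$ such that $\rho(r,P)\le\delta$ whenever $1\le r\le K/C_\delta$ and*
$$\ln N\ge C_\delta\big(r^3/K+K\ln K\big)\ln(KP).$$

**Proof sketch** Each center is now $b\approx K/r$ times larger than an item. It generates $P^{\Theta(b)}$ parents, which generate the decoys. The best of many parents fluctuates less than a single center does. This replaces the cost $r^2$ by $r^2/b+rb\ln K$.

### 3.5 Retrieval in a single round

**Theorem 5.** *Fix $\theta\in(0,1)$ and $\zeta>0$. For all sufficiently large $K$, and all $N$ sufficiently large in terms of $K$,*
$$K^{-\frac1{1+\theta}-\zeta}\le\rho\big(1,\lfloor N^\theta\rfloor\big)\le K^{-\frac1{1+\theta}+\zeta}.$$

**Proof sketch** The algorithm probes with random parts of the query, in the manner of min-wise sketches (Broder, 1997). For the impossibility result, decoys are made from optimal items by repeatedly adding shared atoms and thinning. A reversibility argument shows that some decoys outrank the originals while retaining little of them.

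## 4 Conclusion

Sequential probing, as in DISCo, is necessary when $P\le N^{O(1/K^2)}$, whatever scoring model is used. Above this threshold, perturbed queries save rounds, and they do so at the optimal rate up to $P=N^{\Theta(1/(K\ln K))}$. One round with $N^\theta$ candidates loses a polynomial factor in $K$ for every $\theta<1$.

## References

- R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.
- S. Assadi, S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. *SODA*, 2018.
- A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.
- A. Borodin, M. Nielsen, C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 2003.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
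- A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
- P. Indyk, S. Mahabadi, M. Mahdian, V. Mirrokni. Composable core-sets for diversity and coverage maximization. *PODS*, 2014.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
- R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *ACM TOPC*, 2015.
- P. Liu, J. Vondrák. Submodular optimization in the MapReduce model. *SOSA*, 2019.
- E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
- E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *GAFA*, 2013.
- K. Nair, P. Chakraborty, A. Tambat, I. Roy, S. Chakrabarti, A. Dasgupta, A. De. A dense subset index for collective query coverage. 2026.
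- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. 2025.
- B. Zhang, J. Jia, F. Zhu. Covering the unseen: information demand coverage optimization for retrieval-augmented generation. arXiv:2606.29328, 2026.
- S. Zharkov, K. Singal, A. Padaki, A. Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

# Appendix

## A Limitations

**Range** For $\ell\ll K\ln K$, Theorem 2 still holds, but we do not determine the round complexity. The results are worst-case and the constants are large.

**Model** We count rounds and retrieved items, not the time an index takes to answer a probe. The lower bounds do not cover scorers that depend on unseen corpus items, or indexes that search directly over subsets.

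## B Proofs of Technical Results

### B.1 Proof of Theorem 2

**Coverage.** At all times every marginal gain is at most $\tau$, so $\mathrm{OPT}\le F(S)+K\tau$. If the algorithm stops in step 2, then $\mathrm{OPT}\le(1+\varepsilon)F(S)$. Otherwise it makes $K$ additions, each gaining at least $(1-3\varepsilon)(\mathrm{OPT}-F(S))/K$. The ratio is then at least $1-e^{-(1-3\varepsilon)}\ge1-1/e-3\varepsilon$.

**Fresh probes are rarely accepted.** For a given round, let $\pi$ be the probability that one more independent copy of that round's probe would be accepted after the scan. The acceptance probability never increases during a scan, so the round accepts at least $P\,\mathbb E\pi$ items in expectation. At most $K$ items are accepted overall. By Markov's inequality, every round has $\pi\le P^{-1/2}$ with probability at least $1-K/\sqrt P\ge1-\varepsilon$. Assume this event.

**Progress in one round.** Fix a phase, and let $U$ be the region covered at its start. The score (1) is $W(R_c\setminus U)$, where $W$ is Gaussian white noise on $Q\times(0,1]$. While live items exist, define
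$$\Phi=\tau^{-1/2}\,\mathbb E\max_{c\text{ live}}W(R_c\setminus U)\in[0,\sqrt{2\ln N}].$$
Consider a round that accepts $k$ items, after which $|S|<K$ and some item is still live. The first answer is always accepted, so $k\ge1$. Let $V$ be the newly covered region, so that $0<|V|\le k\tau$. Among the items that were live before the round:

- an item $c'$ that is still live has $|R_{c'}\cap V|\le\varepsilon\tau$;
- an item $c$ that would now be rejected has $|R_c\cap V|>2\varepsilon\tau$.

Put $t^2=\ln(\sqrt P/4)$. Since $P\ge256$, we have $t^2\ge\frac14\ln P$. Shift the noise to $W'(E)=W(E)-t|E\cap V|/\sqrt{|V|}$. The likelihood ratio of $W'$ to $W$ has second moment $e^{t^2}$. By Cauchy–Schwarz, the winner $c$ of this round's probe under $W'$ would be accepted with probability at most $(\pi e^{t^2})^{1/2}\le1/2$. When it would be rejected, every surviving $c'$ satisfies
$$W(R_c\setminus U)-W(R_{c'}\setminus U)\ge t\varepsilon\tau/\sqrt{|V|}\ge t\varepsilon\sqrt{\tau/k}.$$
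The maximum never increases when the live set shrinks. Hence $\Phi$ drops by at least $t\varepsilon/(2\sqrt k)$.

**Counting rounds.** Suppose the phase has $n$ such rounds, accepting $k_1,\dots,k_n$ items. It has at most two other rounds. Each accepted item gains at least $\tau/2$, so $\sum k_i\le2\,\mathrm{OPT}/\tau$. By Hölder's inequality,
$$n\le\Big(\sum k_i\Big)^{1/3}\Big(\sum k_i^{-1/2}\Big)^{2/3}\le\Big(\frac{2\,\mathrm{OPT}}{\tau}\cdot\frac{32\,\ell}{\varepsilon^2}\Big)^{1/3}.$$
A phase starts only if $F(S)<K\tau/\varepsilon$, which gives $1\le\mathrm{OPT}/\tau\le2K/\varepsilon$. The thresholds form a geometric sequence with ratio $1-\varepsilon$. Summing over phases gives $O(\varepsilon^{-2}(K\ell)^{1/3})$ rounds. ∎

### B.2 Hard corpora

Let $Q=\{e_1,\dots,e_M\}$. Identify $X\subseteq[M]$ with the item $\{e_0\}\cup\{e_i:i\in X\}$, where $e_0,\dots,e_M$ are orthonormal. Then $F$ counts covered atoms. Let $\mu_p$ be the law of a set containing each atom independently with probability $p$. A *$b$-thinning* of a set keeps each element independently with probability $1/b$.

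Each hard corpus contains $K$ *gold* items $\mathcal D_0$, formed by assigning every atom to one of them uniformly at random. Thus $\mathrm{OPT}=M$, and each gold item has law $\mu_{1/K}$. All other items are *decoys*.

In each construction the atoms are i.i.d., and neither the corpus size nor the failure bound depends on $M$. Letting $M\to\infty$ and using the law of large numbers gives the following principle.

> $(\ast)$ Suppose any $K$ decoys cover a given atom with probability at most $v$, and every retriever sees only copies of decoys except with probability $v'$. Then $\rho\le v+v'$.

By Hoeffding's inequality, $M=O(K\xi^{-2}\ln(N/\xi))$ already suffices up to an additive error $\xi$.

Hiding one layer per round is a standard device (Karp et al., 1988; Balkanski and Singer, 2018). The next lemma adapts it to rankings. For $\xi\in(0,1)$, put $T=\lceil4r^2K^2P/\xi\rceil$.

**Lemma 6.** *Let $\mathcal D_0,\mathcal D_1,\dots,\mathcal D_r$ be independent, where each $\mathcal D_j$ with $j\ge1$ is a multiset of at least $P$ decoys. Suppose that for every family $\mathcal B$ of subsets of $[M]$ and every $j\ge1$, at least one of the following holds:*

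*(a) $\Pr[\mathcal D_j\text{ has fewer than }P\text{ items in }\mathcal B]\le2/T$;*

*(b) $\Pr[\mathcal D_{j'}\text{ meets }\mathcal B]\le2K/T$ for each $j'<j$.*

*Then every $(r,P)$-retriever sees only copies of decoys, except with probability $\xi/K$.*

**Proof** Fix a total order on sets and a layer $j$. Let $\mathcal B$ be the shortest top segment of the order that satisfies (a). Without its last element, $\mathcal B$ satisfies (b). So, except with probability $(r+1)2K/T$, layer $j$ has $P$ items in $\mathcal B$ and no lower layer has an item strictly above the last element of $\mathcal B$. In that case the top-$P$ list of $\mathcal D_0\cup\dots\cup\mathcal D_j$ equals that of $\mathcal D_j$.

Fix the retriever's coins. Simulate it, answering round $i$ using only the layers $j,\dots,r$, where $j=r+1-i$. The simulated probes of round $i$ depend only on layers above $j$, so the previous paragraph applies to each of them. Except with probability $rP(r+1)2K/T\le\xi/K$, all simulated answers are correct for the full corpus. The real run then coincides with the simulation. ∎

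We will also use Chebyshev's inequality in this form: a binomial variable with mean at least $T^2$ is below $P$ with probability at most $4/T^2$.

### B.3 An inequality for noisy copies

Let $0<\varepsilon\le1/4$ and $0<\beta\le\min\{\varepsilon,1/8\}$. Let $A$ have independent bits $A_e\sim\mathrm{Ber}(p_e)$, with $0<p_e<1$. A *noisy copy* $X$ of $A$ has conditionally independent bits, with $X_e\sim\mathrm{Ber}(1-\varepsilon)$ if $A_e=1$ and $X_e\sim\mathrm{Ber}(s)$ if $A_e=0$. Assume $\beta p_e\le s\le1/2$ for all $e$. For a nonempty family $\mathcal B$, put
$$H(A)=\Pr[X\in\mathcal B\mid A],\qquad\varphi=-\ln H,\qquad\sigma=\ln(1/\beta),\qquad\Gamma=18\sigma^2/\varepsilon.$$
Let $\kappa_e(A)$ be the Kullback–Leibler divergence of the law of $X_e$ given $A$ and $X\in\mathcal B$ from its law given $A$. Divergence from a product measure is superadditive, so
$$\sum_e\kappa_e\le\varphi.\tag{2}$$

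We use the entropy method (Boucheron et al., 2013, Chapters 4 and 6). Write $\operatorname{Ent}f=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$. For a coordinate $e$, let $f_0,f_1$ be the values of $f$ with $A_e$ set to $0,1$, and let $\mathbb E_e$ average over $A_e$. Tensorization of entropy and Jensen's inequality give, for $f>0$,
$$\operatorname{Ent}f\le\sum_e\mathbb E\big[p_e(1-p_e)(f_1-f_0)\ln(f_1/f_0)\big].\tag{3}$$

**Lemma 7.** *(i) For every $e$, $\;p_e(1-p_e)(\varphi_1-\varphi_0)^2\le\Gamma\,\mathbb E_e\kappa_e$.*

*(ii) If $0<\lambda'\le1/(2\Gamma)$ and $1/\lambda=1/\lambda'+2\Gamma$, then $\mathbb E[H^{-\lambda}]\;\mathbb E[H^{\lambda'}]\le1$.*

**Proof** Fix $e$ and the other bits of $A$, and write $p=p_e$. We claim that for $|\lambda|\le1/(2\sigma)$,
$$p(1-p)(H_1^\lambda-H_0^\lambda)\ln(H_1^\lambda/H_0^\lambda)\le\Gamma\lambda^2\,\mathbb E_e[H^\lambda\kappa_e].\tag{4}$$
Let $x$ and $y$ be the probabilities of $X\in\mathcal B$ given $X_e=0$ and $X_e=1$. Then $H_0=(1-s)x+sy$ and $H_1=\varepsilon x+(1-\varepsilon)y$, so the sequence $x,H_0,H_1,y$ is monotone. Put $z=H_1/H_0\ge\varepsilon$ and $d=|\ln z|$.

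**Case 1:** $z\le\beta^{-2}$, so $d\le2\sigma$. At $A_e=1$, conditioning on $\mathcal B$ changes $\Pr[X_e=0]$ from $\varepsilon$ to $\varepsilon x/H_1$. Since $\mathrm{KL}(\nu\|\mu)\ge\sum(\sqrt\nu-\sqrt\mu)^2$,
$$\kappa_{e,1}\ge\varepsilon\big(\sqrt{x/H_1}-1\big)^2\ge\varepsilon(1-e^{-d/2})^2\ge\frac{\varepsilon d^2}{9\sigma^2}.$$
The last step uses concavity and $\sigma\ge2$. As $|\lambda|d\le1$, the left side of (4) is at most $2p\lambda^2d^2H_1^\lambda\le\Gamma\lambda^2pH_1^\lambda\kappa_{e,1}$.

**Case 2:** $z>\beta^{-2}$. At $A_e=0$, conditioning multiplies $\Pr[X_e=1]=s$ by $v=y/H_0\ge z$. Hence
$$\kappa_{e,0}\ge s(v\ln v-v+1)\ge szd/2.$$
By convexity, $z^{|\lambda|}-1\le2|\lambda|\sqrt z\le2|\lambda|\beta z$. So the left side of (4) is at most
$$2(1-p)\lambda^2H_0^\lambda\,p\beta zd\le4\lambda^2(1-p)H_0^\lambda\kappa_{e,0}.$$

This proves (4). Dividing by $\lambda^2$ and letting $\lambda\to0$ gives (i).

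For (ii), put $\Psi(\lambda)=\ln\mathbb Ee^{\lambda\varphi}$. By (2)–(4), $\lambda\Psi'-\Psi\le\Gamma\lambda^2\Psi'$. Therefore $\Psi(\lambda)(1/\lambda-\Gamma)$, extended continuously at $0$, is nonincreasing for $|\lambda|\le1/(2\Gamma)$. Compare its values at $-\lambda'$ and $\lambda$. Since $1/\lambda-\Gamma=1/\lambda'+\Gamma$, we get $\Psi(\lambda)+\Psi(-\lambda')\le0$. ∎

### B.4 Proof of Theorem 3

**Construction.** Use the noise of B.3 with
$$s=\frac{\varepsilon k}{K^2},\qquad\beta=\frac{\varepsilon k}{2K},\qquad p=\frac{1/K-s}{1-\varepsilon-s}\le\frac1{(1-\varepsilon)K}.$$
A noisy copy of $A\sim\mu_p$ then has law $\mu_{1/K}$. Take $\xi=\varepsilon$, $a=\lceil6\Gamma\rceil$ and $n_j=T^{a(j+1)^2}$. Layer $\mathcal D_j$ consists of $n_j$ independent noisy copies of a center $A_j\sim\mu_p$. The logarithm of the corpus size is $O(\Gamma r^2\ln T)$, which is at most $\ln N$.

**Hiding.** Fix a nonempty $\mathcal B$ and $j\ge1$. Apply Lemma 7(ii) with $\lambda'=1/(2\Gamma j)$ and $\lambda=1/(2\Gamma(j+1))$. Markov's inequality gives
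$$\Pr\Big[H<\frac{T^2}{n_j}\Big]\Pr\Big[H>\frac1{Tn_{j-1}}\Big]\le\Big(\frac{T^2}{n_j}\Big)^{\lambda}(Tn_{j-1})^{\lambda'}=T^{2\lambda+\lambda'-a/(2\Gamma)}\le T^{-2}.$$
If the first probability is at most $1/T$, Chebyshev's inequality gives (a) of Lemma 6. Otherwise the second is at most $1/T$. Each lower decoy layer then meets $\mathcal B$ with probability at most $2/T$. So does each gold item, since it is distributed as a noisy copy of a fresh center. This gives (b).

**Coverage.** Any $K$ decoys come from at most $k$ centers. They cover a given atom with probability at most
$$1-(1-p)^k+Ks\le\frac{g_k}{1-\varepsilon}+\frac{\varepsilon k}K\le(1+4\varepsilon)g_k,$$
by concavity and $g_k\ge k/(2K)$. The failure probability is $\varepsilon/K\le\varepsilon g_k$. Now apply $(\ast)$. ∎

### B.5 Proof of Theorem 4

**Construction.** Use the noise of B.3 with $\varepsilon=1/4$, $s=\delta/(4K)$, $\beta=\delta/8$ and $p=(1/K-s)/(3/4-s)\le4/(3K)$. Then $\Gamma$ depends only on $\delta$. Take $\xi=\delta/4$ and set
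$$b=\Big\lfloor\frac{\delta K}{4r}\Big\rfloor,\qquad h=\ln T,\qquad\Lambda=\ln\frac1s,$$
$$\Delta=\frac{2\cdot10^5\,\Gamma r}{b}+b\Lambda,\qquad D=\lceil201\Delta+2\rceil,\qquad L=rDh.$$
For large $C_\delta$ we have $b\ge128$.

Layer $j$ has a center $A_j\sim\mu_{bp}$ and $T^b$ *parents*, which are independent $b$-thinnings of $A_j$. Each parent has law $\mu_p$ and contributes $T^{jD}$ independent noisy copies to $\mathcal D_j$. The logarithm of the corpus size is
$$O(L)=O_\delta\big((r^3/K+K\ln K)\ln(KP)\big).$$
Any $K$ decoys cover an atom with probability at most $rbp+Ks\le7\delta/12$. By $(\ast)$, it remains to verify the hypothesis of Lemma 6.

Fix a nonempty $\mathcal B$, and regard $\varphi$ as a function of a parent $Y\sim\mu_p$. Changing one bit changes $\varphi$ by at most $\Lambda$. Define
$$G_x=\exp\big(-[\varphi-x]_+/\Lambda\big),\qquad Z(x)=\mathbb E\,G_x(Y).$$

**Lemma 8** (Growth). *If $x+2\Delta\le L$ and $T^{-b-1}<Z(x)\le T^{-b/2}$, then $Z(x+2\Delta)\ge2Z(x)$.*

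**Proof** Suppose not. Put
$$g(y)=e^{-[y]_+/(2\Lambda)},\qquad u(y)=\frac1\Delta\int_0^\Delta g(y-t)\,dt,\qquad f=u(\varphi-x)^2.$$
Then $G_x\le f\le G_{x+\Delta}$. We bound $\operatorname{Ent}f$ from both sides.

The event $E=\{\varphi\le x+2\Delta\}$ has probability at most $Z(x+2\Delta)\le2T^{-b/2}$. Outside $E$ we have $f\le e^{-\Delta/\Lambda}G_{x+2\Delta}$, so $\mathbb E[f;E^c]\le Z(x)/2\le\mathbb Ef/2$. Thus the law with density $f/\mathbb Ef$ gives $E$ mass at least $1/2$. By data processing,
$$\operatorname{Ent}f\ge\mathbb Ef\cdot\Big(\tfrac12\ln\tfrac1{\Pr[E]}-\ln2\Big)\ge Z(x)\,bh/8.\tag{5}$$

Both $\ln g$ and $\ln u$ are $1/(2\Lambda)$-Lipschitz, and $|u'(y)|\le g(y-\Delta)/\Delta$. So, when one bit changes,
$$(f_1-f_0)\ln(f_1/f_0)\le6\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le17(\varphi_1-\varphi_0)^2\,G_{x+\Delta}/\Delta^2,$$
with $G_{x+\Delta}$ evaluated at either endpoint. By (3), Lemma 7(i) and (2),
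$$\operatorname{Ent}f\le17\Gamma\Delta^{-2}\,\mathbb E[\varphi\,G_{x+\Delta}].$$
The event $\varphi\le2L$ contributes at most $4LZ(x)$ to this expectation. On its complement, $\varphi G_{x+\Delta}\le2Le^{-L/\Lambda}\le2LZ(x)$, because $L\ge(b+1)\Lambda h$. Hence $\operatorname{Ent}f\le102\,\Gamma LZ(x)/\Delta^2$.

Together with (5) and $D\le202\Delta$, this gives $\Delta\le816\cdot202\,\Gamma r/b$, contradicting the choice of $\Delta$. ∎

The next lemma is a reverse hypercontractive estimate, with the usual tensorization argument (see Mossel et al., 2013).

**Lemma 9** (Thinning). *Let $G$ take values in $(0,1]$ and change by a factor of at most $e$ when one bit changes. Let $Y$ be a $b$-thinning of $A\sim\mu_{bp}$, and put $\bar G(A)=\mathbb E[G(Y)\mid A]$. Then $\mathbb E[1/\bar G]\le(\mathbb EG)^{-1-60/b}$.*

**Proof** Put $q=1-30/b$ and $\|f\|_t=(\mathbb Ef^t)^{1/t}$. We show $\|\bar G\|_{-1}\ge\|G\|_q$. This suffices, since $G^q\ge G$ and $1/q\le1+60/b$.

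For one bit, rescale so that $G(0)=1$ and $G(1)=1+y\in[1/e,e]$. A direct computation and Taylor's theorem give, respectively,
$$\ln\mathbb E[1/\bar G]\le-py+\frac{2py^2}b,\qquad\ln\|G\|_q\le py-\frac{(1-q)py^2}{2e^2}.$$
Their sum is nonpositive because $30>4e^2$.

For more bits, let $G'(y_1,A')$ be $G$ averaged over the thinning of all bits but the first. Then
$$\|\bar G\|_{-1}\ge\big\|\,\|G'\|_{q;\,y_1}\big\|_{-1;\,A'}\ge\big\|\,\|G'\|_{-1;\,A'}\big\|_{q;\,y_1}\ge\|G\|_q.$$
The first step is the one-bit case, which applies because averaging preserves the ratio condition. The second is the reverse Minkowski inequality, and the third is induction. ∎

**Hiding.** Fix $j\ge1$ and let $x=(j-1)Dh$.

Suppose first that $Z(x)\le T^{-b-1}$. A parent in a lower layer has a copy in $\mathcal B$ with probability at most $\mathbb E\min\{1,e^{x-\varphi}\}\le Z(x)$. A gold item lies in $\mathcal B$ with probability $\mathbb Ee^{-\varphi}\le Z(x)$. Union bounds give (b).

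Otherwise, apply Lemma 8 at most $100h$ times. This yields $x'\le x+200h\Delta$ with $Z(x')\ge T^{64-b}$. Lemma 9 gives $\mathbb E[1/\bar G_{x'}]\le T^{b-4}$, so $\bar G_{x'}(A_j)\ge T^{3-b}$ except with probability $1/T$. Given such a center, each parent independently satisfies $G_{x'}\ge T^{-b}$ with probability at least $T^{2-b}$. Some parent does so, except with probability $e^{-T^2}$. For that parent,
$$\varphi\le x'+b\Lambda h\le(jD-2)h,$$
so its expected number of copies in $\mathcal B$ is at least $T^2$. The total failure probability is at most $1/T+e^{-T^2}+4/T^2\le2/T$. This is (a), and Theorem 4 follows. ∎

### B.6 Proof of Theorem 5: the algorithm

Fix $\theta'\in(0,\theta)$ and put
$$\delta=K^{-1/(1+\theta')},\qquad m=\frac{\mathrm{OPT}}{2K},\qquad w=\Big\lceil\frac{\ln(2N)}{\ln(1/(6\delta))}\Big\rceil.$$
For each probe, let points arrive in $Q\times(0,1]$ according to an independent unit-rate Poisson process. The probe returns the item whose region is first to receive $w$ points. Issue $K$ batches of $\lfloor P/K\rfloor$ probes, all in one round. Then go through the batches, adding to $S$ the item of largest marginal gain from each.

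Suppose the currently covered region $U$ has $|U|\le K\delta m$. We claim that a probe in the next batch returns an item of gain at least $\delta m$ with probability at least $\frac12(1+K\delta)^{-w}$.

Since $|U|\le\mathrm{OPT}/2$, some optimal item has an uncovered subregion $O$ with $|O|=m$. With probability at least $(1+K\delta)^{-w}$, the first $w$ points in $U\cup O$ all fall in $O$. Condition on this. The time $t_w$ of the last of these points is a sum of $w$ independent exponentials of rate at least $m$.

An item of gain below $\delta m$ receives $Y_1+Y_2$ points by time $t_w$. Here $Y_1$ is dominated by $\mathrm{Bin}(w,\delta)$, and $Y_2$ is independent of $Y_1$ and conditionally Poisson with mean at most $\delta mt_w$. With $z=1/(2\delta)$,
$$\Pr[Y_1+Y_2\ge w]\le z^{-w}(3/2)^w\,\mathbb Ee^{mt_w/2}\le(6\delta)^w\le\frac1{2N}.$$
A union bound over items proves the claim.

As $K\to\infty$, $\ln(1+K\delta)/\ln(1/(6\delta))\to\theta'<\theta$. So, for large $K$ and then large $N$, each such batch fails with probability at most $1/(2K)$. With probability at least $1/2$ we obtain $F(S)\ge K\delta m=\delta\,\mathrm{OPT}/2$. Taking $\theta'$ close to $\theta$ gives the lower bound on $\rho$. ∎

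### B.7 Proof of Theorem 5: the hard corpus

Choose integers $k,t\ge1$ such that $j=1+2t/k$ is just below $1/\theta$. Put $b=K^{1/(2k+2t)}\ge2$ and $p_l=b^l/K$ for $0\le l\le k$.

**Walks.** An *up step* from level $l-1$ to level $l$ takes the union with a fresh set from $\mu_{\alpha_l}$, where $1-p_l=(1-p_{l-1})(1-\alpha_l)$. A *down step* is a $b$-thinning. Stepping up from $\mu_{p_{l-1}}$ and stepping down from $\mu_{p_l}$ produce the same joint law of the two sets. Also $1/K\le\alpha_l\le b^k/K$.

For $i\in[k]$, *itinerary* $i$ climbs from level $0$ to $i$, makes $t$ round trips to level $i-1$, climbs to $k$, and then retraces this sequence of levels. It is a palindrome with $k+2t$ down steps. Its up steps read their sets from a *tape*, which holds $2t+1$ independent sets from $\mu_{\alpha_l}$ for each $l$.

The next proof uses posterior resampling, as in the proof by Mossel et al. (2022) of the spread lemma of Alweiss et al. (2021). The round trips are what allow non-integer $j$.

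**Lemma 10.** *Fix a total order $\succeq$ on sets, $T\ge1$ and $\eta\in(0,1)$, and put $\omega_0=(eT^j)^{1+\eta}$. Every $O$ outside a family of $\mu_{1/K}$-measure at most $1/T$ has an itinerary with the following property. For a set of tapes of probability at least $\eta/8$, the walk from $O$ ends at some $X\succeq O$ with probability at least $\eta/(8\omega_0)$.*

**Proof** Suppose the exceptional family $\mathcal E$ has measure above $1/T$. Let $f_0=\mathbf 1_{\mathcal E}/\mu_{1/K}(\mathcal E)$, and let $f_l(Y)$ be the mean of $f_{l-1}$ over thinnings of $Y$. Put $D_l=\mathbb E_{\mu_{p_l}}f_l\ln f_l$. By Jensen's inequality, $\ln T\ge D_0\ge\dots\ge D_k\ge0$. Choose $i$ with $D_{i-1}-D_i\le(\ln T)/k$.

Run a *tilted* walk along itinerary $i$. Start at $O\sim f_0\mu_{1/K}$, use an independent random tape, and multiply the probability of each down step $Y\to Y'$ from level $l$ by $f_{l-1}(Y')/f_l(Y)$. At level $l$ the state always has law $f_l\mu_{p_l}$, and up and down steps are time reversals of each other. Since the itinerary is a palindrome, the law of the path is invariant under reversal.

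Given $O$ and the tape, the likelihood ratio of the tilted walk to the plain walk is
$$\omega=\prod_{\text{down steps}}f_{l-1}(Y')/f_l(Y).$$
Over all steps, the ratios of successive values of $f$ telescope to $f_0(X)/f_0(O)=1$. Hence reversal leaves $\omega$ unchanged. Under the tilted law,
$$\mathbb E\ln\omega=D_0-D_k+2t(D_{i-1}-D_i)\le j\ln T,\qquad\mathbb E[-\ln\omega]_+\le\mathbb E[1/\omega]\le1.$$
Markov's inequality for $[\ln\omega]_+$ gives $\Pr[\omega\le\omega_0]\ge\eta/2$. By reversal, $\Pr[\omega\le\omega_0,\ X\succeq O]\ge\eta/4$.

The same bound holds conditionally on some $O\in\mathcal E$. For that $O$, tapes of total probability at least $\eta/8$ give the event conditional probability at least $\eta/8$. Removing the tilt costs a factor of at most $\omega_0$. So $O$ is not exceptional, a contradiction. ∎

**Construction.** Choose $\eta>0$ with $(\theta+\eta)j(1+\eta)\le1-3\eta$. Apply the noise of B.3 to the bits of a tape, with $\varepsilon=1/4$ and $s=\beta=K^{-2}$. A *template* has independent bits, of bias $(\alpha_l-s)/(3/4-s)\le2\alpha_l$ at level $l$. Its noisy copy is therefore distributed as a tape.

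Put $\lambda=1/(4\Gamma)$, and draw $J=\lceil2/(\eta\lambda)\rceil=O(\ln^2K)$ independent templates. For each gold item, itinerary and template, create $n=\lfloor(N-K)/(KkJ)\rfloor$ decoys. Each decoy is the endpoint of an independent walk from the gold item, whose tape is a fresh noisy copy of the template.

**Coverage.** An atom of a decoy lies in a template, or was inserted by noise, or comes from the gold item and survived $k+2t$ thinnings. So $K$ decoys cover a given atom with probability at most
$$O(Jb^k/K)+O(1/K)+b^{-(k+2t)}=O\big(K^{-j/(j+1)}\ln^2K\big).$$

**Hiding.** Fix the retriever's coins, and hence its probes. For a probe of depth $d$, apply Lemma 10 with $T=N^\eta P/d$. The depths sum to at most $P$. So, except with probability $KN^{-\eta}$, no gold item is exceptional for any probe.

Fix a probe and a non-exceptional gold item $O$. Let $\mathcal B$ be the set of tapes given by Lemma 10, and let $H$ be the probability that a noisy copy of a template lies in $\mathcal B$. Then $\mathbb EH\ge\eta/8$. Lemma 7(ii) with $\lambda'=1/(2\Gamma)$ gives $\mathbb EH^{-\lambda}\le8/\eta$. Hence some template has $H\ge N^{-\eta}$, except with probability $(8/\eta)^JN^{-2}$.

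For that template and large $N$, the expected number of decoys $X\succeq O$ is at least
$$nN^{-\eta}\cdot\frac{\eta}{8\omega_0}\ge dN^\eta,$$
because $\omega_0\le e^2N^{1-3\eta}/d$. By the Chernoff bound there are at least $d$ such decoys, except with probability $e^{-N^\eta/8}$.

Take a union bound over the at most $KP$ pairs of a probe and a gold item. With probability tending to one as $N\to\infty$, every probe returns only copies of decoys. Apply $(\ast)$ with $j$ close enough to $1/\theta$. Since $j/(j+1)\to1/(1+\theta)$, this completes the proof of Theorem 5. ∎
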